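# Minimax-Optimal Recovery of Causal Dose–Response Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree can summarize how the response to a continuous treatment differs between subgroups, provided the data determine its rules accurately. The existing guarantee for such trees bounds the split regret by at best $(\log n/n)^{2/5}$ plus a product of nuisance errors. It assumes the empirical-process bounds it needs and recovers the tree only on a fixed grid. We determine the minimax rates under primitive conditions. A multiresolution estimator of the same splitting objectives has regret $n^{-1/2}$ plus the nuisance product once the curves are Hölder continuous of order $1/4$. With continuous thresholds and a margin exponent $\kappa$, it recovers the structure of the whole tree. For the $L^2$ and functional ANOVA objectives, the optimal rate has an elbow at smoothness $(\kappa-1)/(4\kappa-2)$. In particular, at a quadratic maximum and with a known treatment density, cube-root estimation of the cutpoints is possible exactly when the smoothness is at least $1/6$. Our lower bounds match in the sample size and in both nuisance errors, with no logarithmic gap.

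## 1. Introduction

When a treatment is given in varying amounts, decisions often depend on which groups respond differently and where the boundaries between them lie. Trees express these boundaries as threshold rules (Athey and Imbens, 2016). Bargagli-Stoffi et al. (2026) extended this approach to observational studies with a continuous dose. They estimate a curve in each candidate subgroup, building on Kennedy et al. (2017), and choose the split that best separates the two curves.

Several literatures bear on the accuracy of such a tree. On the tree side, split points for a scalar response converge at the cube-root rate (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007), and Merkl and Mohammadi (2007) give cube-root lower bounds for thresholds. Margin conditions yield fast regret in classification and policy learning (Tsybakov, 2004; Luedtke and Chambaz, 2020). Wang and Shao (2023) locate an abrupt change in a high-dimensional mean with a U-statistic.

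On the estimation side, linear functionals of a dose–response curve are estimable at the root-$n$ rate (Westling, 2022; Hudson et al., 2023). Smooth integral functionals of a density have the rate $n^{-1/2}+n^{-4\beta/(4\beta+1)}$ at smoothness $\beta$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). For several scalar causal functionals, the product of nuisance errors cannot be improved without further structure (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024).

These results do not give the rate for a dose–response tree. Each of its splits is the *maximizer* of a nonlinear functional of unknown curves, and each node depends on earlier estimated splits.

### 1.1. Contributions

We strengthen the tree-consistency theorem of Bargagli-Stoffi et al. (2026, Theorem 1). We keep their objectives, weights and greedy search, and change the estimator of the gains.

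First, we obtain a faster regret bound, and exact recovery with a shrinking margin, without empirical-process assumptions (Theorem 1). Second, we recover trees with continuous thresholds and give a rate for every cutpoint (Theorem 2). Third, we prove matching lower bounds (Theorem 3). They show that locating a split can require less smoothness than estimating its gain. Finally, we cover small leaves, growing depth and many modifiers (Theorem 4).

## 2. Background and Motivation

### 2.1. The Existing Guarantee

For twice differentiable curves, bandwidth $h$ and minimum leaf size $n_{\min}$, the regret bound of Bargagli-Stoffi et al. contains the terms
$$
\sqrt{\frac{\log n}{n_{\min}h}}+h^2+a_\mu a_\pi\ \gtrsim\ \Big(\frac{\log n}{n_{\min}}\Big)^{2/5}+a_\mu a_\pi . \tag{2.1}
$$
Here $a_\mu$ and $a_\pi$ bound the errors of the outcome regression and the treatment density, uniformly in the dose. The bound is conditional on uniform design and score inequalities, which the authors state that they do not verify. Exact recovery requires a fixed grid and a fixed margin. No cutpoint rate is given for continuous thresholds.

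### 2.2. Research Questions

- **(Q1)** What is the smallest attainable regret, and how small a margin permits exact recovery?
- **(Q2)** How accurately can a tree with continuous thresholds be recovered?
- **(Q3)** How do the answers depend on smoothness and on the nuisance errors?

## 3. Methods

### 3.1. Problem Formulation

An observation is $O=(Y,Z,X)$, with outcome $Y$, dose $Z$ and covariates $X$. The modifiers $V\in\mathbb R^q$ are a subvector of $X$. We rescale the comparison interval to $\mathcal Z=[0,1]$, and unlabelled integrals are over this interval. Let $\mu(z,x)=E[Y\mid Z=z,X=x]$, and let $\pi(z\mid x)$ be the treatment density.

**Assumption 1 (Identification).** Consistency and unconfoundedness given $X$ hold, and $\pi(z\mid x)\ge\epsilon>0$ for $z\in\mathcal Z$.

A *rectangle* is a product of possibly unbounded intervals $(c_j,c_j']$. For a rectangle $A$, put
$$
p_A=P(V\in A),\qquad m_A(z)=E[1_A(V)\mu(z,X)],\qquad f_A(z)=E[1_A(V)\pi(z\mid X)].
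$$
The subgroup dose–response curve is $\theta_A=m_A/p_A$. A split $s=(j,c)$ divides a node $\mathcal L$ into $L=\mathcal L\cap\{v_j\le c\}$ and $R=\mathcal L\cap\{v_j>c\}$.

We observe $4n$ i.i.d. units, arranged in four blocks of size $n$. The estimates $\hat\mu,\hat\pi$ come from an independent training sample, on which we condition.

### 3.2. Objective Functions and Weighting

The weight is either uniform, $w=1$, or density-based, $w=f_Lf_R/\int f_Lf_R$. The area-under-the-curve, $L^2$ and functional ANOVA gains of Bargagli-Stoffi et al. are
$$
\mathcal G_{\rm AUC}=\Big|\int(\theta_L-\theta_R)w\Big|,\qquad
\mathcal G_{L^2}=\int(\theta_L-\theta_R)^2w,\qquad
\mathcal G_{\rm FANOVA}=\frac{p_Lp_R}{(p_L+p_R)^2}\,\mathcal G_{L^2}.
$$
Let $T(\mathcal L,s)$ be the vector consisting of $p_L,p_R$ and
$$
J_0=\int f_Lf_R,\qquad J_A=\int m_Af_Lf_R,\qquad J_{AA'}=\int m_Am_{A'}f_Lf_R,\qquad A,A'\in\{L,R\}.
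$$
For uniform weights, replace $f_L,f_R$ by $1$. Each gain then has the form $\mathcal G=\Psi(T)$, because
$$
\mathcal G_{\rm AUC}=\frac1{J_0}\Big|\frac{J_L}{p_L}-\frac{J_R}{p_R}\Big|,\qquad
\mathcal G_{L^2}=\frac1{J_0}\Big(\frac{J_{LL}}{p_L^2}-\frac{2J_{LR}}{p_Lp_R}+\frac{J_{RR}}{p_R^2}\Big). \tag{3.1}
$$
After padding with factors equal to $1$, every coordinate of $T$ is an integral $\int u_1u_2u_3u_4$.

### 3.3. Measure-Valued Pseudo-Outcomes

Attach to each unit three signed measures on $\mathcal Z$:
$$
\xi^m=\frac{Y-\hat\mu(Z,X)}{\hat\pi(Z\mid X)}\,\delta_Z+\hat\mu(z,X)\,dz,\qquad \xi^f=\delta_Z,\qquad \xi^p=dz.
$$
The point masses are omitted when $Z\notin\mathcal Z$. The first measure is the doubly robust score of Colangelo and Lee (2026) with the kernel replaced by a point mass. The block averages $n^{-1}\sum_i1_A(V_i)\xi(O_i)$ estimate $m_A$, $f_A$ and $p_A$. No subgroup stabilizing density is needed.

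To multiply these measures, we smooth them at several resolutions. Partition $\mathcal Z$ into $k$ equal cells, and let $\Pi_ku$ be the function that equals, on each cell, $k$ times the mass of $u$ there. For an integer $1\le K\le\sqrt n$, put
$$
Q_0=\Pi_n,\qquad Q_1=\Pi_{nK}-\Pi_n,\qquad Q_2=\Pi_{nK^2}-\Pi_{nK}.
$$

**Definition 1 (Multiresolution product).** Let $\mathcal E$ be the set of distinct permutations of $(0,0,0,0)$, $(1,1,0,0)$, $(1,1,1,0)$ and $(2,2,0,0)$. Define
$$
\Lambda(u_1,u_2,u_3,u_4)=\sum_{e\in\mathcal E}\int\prod_{l=1}^4Q_{e_l}u_l .
$$

The idea of keeping selected products of Haar components comes from work on cubic density functionals (Kerkyacharian and Picard, 1996; Tchetgen et al., 2008). For $K=1$, $\Lambda$ integrates a product of four histograms with $n$ bins.

We estimate each coordinate $\int u_1u_2u_3u_4$ of $T$ by $\Lambda(\hat u_1,\hat u_2,\hat u_3,\hat u_4)$, where $\hat u_l$ is computed from block $l$. This defines $\hat T$ and $\hat{\mathcal G}=\Psi(\hat T)$. We set $\hat{\mathcal G}=0$ if a denominator is not positive.

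### 3.4. Algorithm

The inputs are a set of candidate splits, a depth $d_{\max}$, a leaf fraction $\rho$ and a stopping level $\lambda_n$. Start at the root, which has depth $0$, and treat each node as follows.

1. Call a candidate *eligible* if $\hat p_L\wedge\hat p_R\ge\rho$.
2. Stop if the depth is $d_{\max}$ or if no eligible candidate has $\hat{\mathcal G}>\lambda_n$.
3. Otherwise split at an eligible maximizer $\hat s$ of $\hat{\mathcal G}$.

Write $\hat\psi$ for the output.

To define the target, fix $0<\rho_-<\rho<\rho_+$ and call a candidate *admissible* if $p_L\wedge p_R\ge\rho_-$. A tree $\psi^*$ of depth at most $d_{\max}$ is a *population greedy tree* if it has two properties:

- At each internal node, its split $s^*$ maximizes $\mathcal G$ over admissible candidates and has $p_L\wedge p_R\ge\rho_+$.
- At each leaf of depth less than $d_{\max}$, every admissible candidate has zero gain.

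The gap between $\rho_-$ and $\rho_+$ replaces the stable-admissibility condition of Bargagli-Stoffi et al.

### 3.5. Theoretical Properties

#### 3.5.1. Regularity Conditions

Let $\|u\|_{(\beta)}=\|u\|_\infty+\sup_{z\ne z'}|u(z)-u(z')|/|z-z'|^\beta$ on $\mathcal Z$. Throughout, $B\ge1$ is a constant.

**Condition 1 (Boundedness).** For doses in $\mathcal Z$, we have $\hat\pi\ge\epsilon$, and $|\mu|$, $|\hat\mu|$, $\pi$, $\hat\pi$ and $\operatorname{Var}(Y\mid Z,X)$ are at most $B$.

**Condition 2 (Nuisance errors).** In $L^2(\mathcal Z\times P_X)$, $\|\hat\mu-\mu\|\le Ba_\mu$ and $\|\hat\pi-\pi\|\le Ba_\pi$, where $a_\mu,a_\pi\in[0,1]$ and $a_\mu a_\pi\to0$.

**Condition 3 (Smoothness).** For some $\beta\in(0,1]$ and every rectangle $A$, $\|m_A\|_{(\beta)}\le Bp_A$. With density weights, also $\|f_A\|_{(\beta)}\le Bp_A$.

Theorems 1 and 4 use Condition 3 only for nodes of probability at least $\rho/2$. For such nodes, the assumptions of Bargagli-Stoffi et al. imply it with $\beta=1$.

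Except in Theorem 4, the quantities $q,d_{\max},\rho,\rho_\pm$ are fixed. Our bounds hold along every sequence of triples $(P,\hat\mu,\hat\pi)$ that satisfies the conditions with fixed constants, so they are uniform over the model.

Let $a=a_\mu\wedge a_\pi$. For $\kappa\in[1,\infty]$, define
$$
\beta_\kappa=\frac{\kappa-1}{4\kappa-2},\qquad N=n^{\min\{1,\;2\beta/(\beta+\beta_\kappa)\}},\qquad K=\big\lfloor\sqrt{n/N}\big\rfloor, \tag{3.2}
$$
$$
\mathcal R_\kappa=N^{-\kappa/(2\kappa-1)}+\min\big\{a_\mu a_\pi,\ a^{2\kappa/(2\kappa-1)}\big\}. \tag{3.3}
$$
The value $\kappa=\infty$ stands for the absence of a margin condition. There we take limits of the exponents, so $\beta_\infty=1/4$ and $\mathcal R_\infty=N^{-1/2}+a_\mu a_\pi$.

Since $K^2\ge n/(4N)$ and $N^{\beta+\beta_\kappa}\le n^{2\beta}$, the noise and bias levels satisfy
$$
\sigma:=K/\sqrt n\le N^{-1/2},\qquad b:=(nK^2)^{-2\beta}\le16N^{-2\beta_\kappa}. \tag{3.4}
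$$

#### 3.5.2. Regret and Tree Recovery

**Theorem 1 (Regret and exact recovery).** *Suppose Assumption 1 and Conditions 1–3 hold, and use (3.2) with $\kappa=\infty$. For each objective and either weight:*

*(i) The supremum of $|\hat{\mathcal G}-\mathcal G|$ over all nodes and eligible splits is $O_p(\mathcal R_\infty)$. Hence, simultaneously at all nodes,*
$$
\sup_{s\ \rm eligible}\mathcal G(s)-\mathcal G(\hat s)=O_p\big(n^{-1/2}+n^{-4\beta/(4\beta+1)}+a_\mu a_\pi\big).
$$

*(ii) Suppose that at each internal node of a population greedy tree $\psi^*$, the gain $\mathcal G(s^*)$ is at least $\gamma_n$ and exceeds every other admissible gain by at least $\gamma_n$. If $\lambda_n/\mathcal R_\infty\to\infty$ and $\lambda_n\le\gamma_n/2$, then $P(\hat\psi=\psi^*)\to1$.*

For continuous thresholds we replace the gap by a growth condition. Let $F_j$ be the distribution function of $V_j$. The distance $\operatorname{dist}\{(j,c),(j',c')\}$ is $|F_j(c)-F_j(c')|$ if $j=j'$, and $1$ otherwise.

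**Condition 4 (Margin exponent).** There are constants $\kappa\in[1,\infty)$ and $\gamma>0$ and a population greedy tree $\psi^*$ such that, at each internal node, $\mathcal G(s^*)\ge\gamma$ and
$$
\mathcal G(s^*)-\mathcal G(s)\ge\gamma\operatorname{dist}(s,s^*)^\kappa\quad\text{for every admissible }s.
$$

A maximum at a corner corresponds to $\kappa=1$, and a nondegenerate smooth maximum to $\kappa=2$.

**Condition 5 (Modifier dependence).** For $j\ne j'$ and intervals $I,I'$,
$$
P(V_j\in I,\ V_{j'}\in I')\le B\,P(V_j\in I)\,P(V_{j'}\in I').
$$

**Theorem 2 (Recovery with continuous thresholds).** *Let all real thresholds be candidates. Suppose Assumption 1 and Conditions 1–5 hold, and use (3.2). Put*
$$
\Delta_0=\mathcal R_\kappa^{1/\kappa},\qquad \Delta_d=\Delta_{d-1}^{1/\max(1,\kappa-1)}.
$$
*Let $\lambda_n\to0$ with $(\sigma+b+a_\mu a_\pi+\Delta_{d_{\max}-1})/\lambda_n\to0$. For each objective and either weight, $\hat\psi$ has the same shape and splitting variables as $\psi^*$ with probability tending to one. At every internal node $\mathcal L$ of $\psi^*$ of depth $d$, the corresponding estimated split satisfies*
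$$
\operatorname{dist}(\hat s,s^*)=O_p(\Delta_d),\qquad \mathcal G(\mathcal L,s^*)-\mathcal G(\mathcal L,\hat s)=O_p(\Delta_d^\kappa).
$$
*In particular, for $\kappa\le2$, every cutpoint has error $O_p(\mathcal R_\kappa^{1/\kappa})$ and every split has regret $O_p(\mathcal R_\kappa)$.*

**Remark 1 (Uniformly weighted AUC).** This objective uses only $\Lambda(u,1,1,1)=\int u$, which has no approximation error. Both theorems therefore hold for it without Condition 3, with $K=1$, $N=n$ and $b=0$.

#### 3.5.3. Optimality

We use the formulation of Balakrishnan et al. (2023), in which a procedure receives the data together with $\hat\mu$ and $\hat\pi$. The lower bounds already hold for one split on one uniformly distributed modifier.

**Theorem 3 (Minimax lower bounds).** *Let $q=d_{\max}=1$, $\epsilon\le1/16$, $\rho_+\le1/4$ and $a_\mu\ge n^{-\min(\beta,1/2)}$. Consider the $L^2$ or FANOVA objective with either weight, and let $\kappa\in[1,\infty]$. There are constants $c_0,\gamma>0$ such that the following holds for all large $n$.*

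*For every rule $\tilde s$ that selects a threshold in $[\rho_-,1-\rho_-]$, some triple $(P,\hat\mu,\hat\pi)$ with $V$ uniform on $[0,1]$ satisfies Assumption 1, Conditions 1–3 and, if $\kappa<\infty$, Condition 4, and has*
$$
P\big\{\mathcal G(s^*)-\mathcal G(\tilde s)\ge c_0\mathcal R_\kappa\ \text{ and }\ \operatorname{dist}(\tilde s,s^*)\ge c_0\mathcal R_\kappa^{1/\kappa}\big\}\ge\tfrac14 .
$$
*On the grid $\{1/4,3/4\}$, every procedure misses $\psi^*$ with probability at least $1/4$ under some triple in the model that has the separation of Theorem 1(ii) with $\gamma_n=c_0\mathcal R_\infty$.*

*For AUC with either weight, the same statements hold with $N$ replaced by $n$.*

The restriction on $a_\mu$ is mild. The usual error for learning even a univariate $\beta$-Hölder regression is $n^{-\beta/(2\beta+1)}$, which exceeds $n^{-\min(\beta,1/2)}$.

#### 3.5.4. Small Leaves and Large Trees

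Now let $q$, $d_{\max}$ and $\rho$ vary with $n$, keeping $\rho_\pm/\rho$ fixed, and put $n_{\min}=n\rho$. Suppose the candidates are chosen independently of the four blocks and generate at most $e^D$ nodes, where $D\ge\log n$. With $n$ thresholds per variable, $D=d_{\max}\log(3qn)$ suffices.

**Theorem 4 (Growing trees).** *Suppose Assumption 1 and Conditions 1 and 3 hold, and $E[e^{|Y|/B}\mid Z,X]\le2$ on $\mathcal Z$. Let $r_n$ bound $\int E[\,|\hat\mu-\mu||\hat\pi-\pi|\mid V\in A]\,dz$ over candidate nodes with $p_A\ge\rho/2$. Replace $\Lambda$ by $\int\prod_l\Pi_ku_l$, with $k=\lfloor n_{\min}/D\rfloor$. If*
$$
\bar{\mathcal R}=(D/n_{\min})^{\min(1/2,\,2\beta)}+r_n\to0,
$$
*then both parts of Theorem 1 hold with the rate $\bar{\mathcal R}$ in place of $\mathcal R_\infty$.*

All proofs are in the Supplementary Materials.

## 4. Implications for Tree Discovery

### 4.1. Regret and Exact Recovery (Q1)

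For $\beta\ge1/4$, and so for twice differentiable curves, the minimax regret is $n^{-1/2}+a_\mu a_\pi$ for all three objectives and both weights. The same quantity is the critical margin for exact recovery. The distributions that prove the lower bound in this range have curves that are constant in the dose, so extra smoothness does not help. Since $K=1$, there is no bandwidth to choose. For small leaves, Theorem 4 improves the exponent $2/5$ in (2.1) to $1/2$.

### 4.2. Continuous Thresholds (Q2)

For $\kappa\le2$, errors do not increase in order as they pass down a tree of fixed depth. When the nuisance term is negligible, all cutpoints converge at rate $n^{-1}$ if $\kappa=1$. They converge at rate $n^{-1/3}+n^{-4\beta/(6\beta+1)}$ if $\kappa=2$.

### 4.3. Smoothness and Nuisance Errors (Q3)

For $L^2$ and FANOVA, the minimax regret is the sum of a sampling term and a nuisance term.

| Margin | Elbow $\beta_\kappa$ | Sampling term, $\beta\ge\beta_\kappa$ | Sampling term, $\beta<\beta_\kappa$ | Nuisance term |
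|---|---|---|---|---|
| $\kappa=1$ | $0$ | $n^{-1}$ | does not occur | $a^2$ |
| $\kappa=2$ | $1/6$ | $n^{-2/3}$ | $n^{-8\beta/(6\beta+1)}$ | $\min(a_\mu a_\pi,a^{4/3})$ |
| none | $1/4$ | $n^{-1/2}$ | $n^{-4\beta/(4\beta+1)}$ | $a_\mu a_\pi$ |

The elbow moves because only differences of gains matter. Between cutpoints at distance $\delta$, the approximation bias shrinks in proportion to $\delta$, while the noise shrinks in proportion to $\sqrt\delta$.

## 5. Discussion

We obtained optimal rates for choosing the splits of a dose–response tree. The upper and lower bounds agree at every smoothness level for $L^2$ and FANOVA with either weight, and for uniformly weighted AUC. For density-weighted AUC they agree when $\beta\ge\beta_\kappa$, and we do not determine the rate for rougher curves.

Some other questions remain. Below the elbow, the choice of $K$ uses $\beta$ and $\kappa$. For $\kappa>2$, our bounds below the root are not shown to be sharp. We also do not claim that the stopping level is optimal for detecting very small gains. Finally, the results concern independent observations and our estimator of the gains, and they do not give the exact rate of the local-linear plug-in estimator.

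# Supplementary Materials

## A. Proofs

The constant $C$ may change between occurrences and depends only on the fixed constants of the model. We identify a bounded function with the measure of which it is the density.

### A.1. Helper Results

**Lemma 1 (Properties of the product).**

*(i) $|\Lambda(u_1,\dots,u_4)|\le C\|u_1\|_1\prod_{l>1}\|u_l\|_\infty$, and likewise for the other slots.*

*(ii) $|\Lambda(u_1,\dots,u_4)-\int\prod_lu_l|\le Cb\prod_l\|u_l\|_{(\beta)}$.*

*(iii) If $\emptyset\ne I\subseteq\{1,2,3,4\}$ and $\|u_l\|_\infty\le1$ for $l\notin I$, then*
$$
\int_{\mathcal Z^I}\Lambda\big((\delta_{z_l})_{l\in I},(u_l)_{l\notin I}\big)^2\,dz_I\le Cn^{|I|-1}K^2.
$$

*Proof.* Part (i) holds because each $\Pi_k$ is a contraction on $L^1$ and on $L^\infty$.

For (ii), normalize $\|u_l\|_{(\beta)}=1$ and put $Q_3=\mathrm{Id}-\Pi_{nK^2}$. Then $\|Q_0u_l\|_\infty\le1$, and $\|Q_eu_l\|_\infty\le(nK^{e-1})^{-\beta}$ for $e=1,2,3$. Expand $\int\prod_lu_l$ over $e\in\{0,1,2,3\}^4$.

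Suppose the largest entry of $e$ is positive and occurs only once. The corresponding factor integrates to zero on each cell of the preceding resolution, and the other factors are constant there. Such terms vanish. The remaining terms outside $\mathcal E$ are of three kinds:

- At least two entries equal $3$. The term is at most $(nK^2)^{-2\beta}=b$.
- At least two entries equal $2$ and a further entry is positive. The term is at most $(nK)^{-2\beta}n^{-\beta}\le b$.
- All entries equal $1$. The term is at most $n^{-4\beta}\le b$.

The last two bounds use $K^2\le n$.

For (iii), expand $\Lambda$ into a bounded number of terms $\pm\int\prod_l\Pi_{k_l}u_l$. In each term, $(k_l/n)_l$ is coordinatewise at most a permutation of $(K,K,K,1)$ or $(K^2,K^2,1,1)$. The absolute value of the term is at most
$$
H(z_I)=\int\prod_{l\in I}\Pi_{k_l}\delta_{z_l}\le\frac{\prod_{l\in I}k_l}{\max_{l\in I}k_l}\le n^{|I|-1}K^2.
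$$
Since $\int H\,dz_I=1$, the claim follows. ∎

Put $r(\delta)=\min\{a_\mu a_\pi,\ a\sqrt\delta\}$. Then $r(1)=a_\mu a_\pi$, and $r(x\delta)\le\sqrt x\,r(\delta)$ for $x\ge1$.

Assign to each slot $l$ a score $\xi_l\in\{\xi^m,\xi^f,\xi^p\}$. Write $\hat u_l(A)$ for its average over block $l$, $\tilde u_l(A)$ for the expectation of this average, and $u_l(A)\in\{m_A,f_A,p_A\}$ for its target. The constant factor $1$ is the case $\xi^p$ with $A=\mathbb R^q$.

**Lemma 2 (Localized uniform bound).** *Fix a slot $l_0$ and a Borel set $S$ with $P(V\in S)\le\delta$. There is a random variable $W\ge0$ with $EW^2\le C\sigma^2\delta$ such that*
$$
\Big|\Lambda\big(\hat u_1(A_1),\dots,\hat u_4(A_4)\big)-\int\prod_lu_l(A_l)\Big|\le W+C\{b\delta+r(\delta)\}
$$
*for all rectangles $A_1,\dots,A_4$ with $A_{l_0}\subseteq S$.*

*Proof.* We may assume that $l_0=1$ and $\delta\le1$.

**Step 1: Bias.** The measure $E[\xi_l\mid X=x]$ has a density $\bar\xi_l(\cdot,x)$ bounded by $C$. For $\xi^m$, this density is
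$$
\mu+(\mu-\hat\mu)(\pi-\hat\pi)/\hat\pi .
$$
The other two scores are unbiased. Apply Cauchy–Schwarz either to the two errors, or to one error and $1_A$ after bounding the other error by a constant. This gives
$$
\|\tilde u_l(A)-u_l(A)\|_1\le Cr(p_A),\qquad \|\tilde u_l(A)\|_\infty+\|u_l(A)\|_\infty\le Cp_A.
$$
Replace $\tilde u_l$ by $u_l$ in $\Lambda$, one slot at a time. By Lemma 1(i), the total change is at most $C\{r(\delta)+\delta r(1)\}\le Cr(\delta)$. By Lemma 1(ii) and Condition 3, replacing $\Lambda$ by the integral then costs at most $Cb\delta$.

**Step 2: Decomposition of the noise.** Multiply $\xi_1$ by $1_S(V)$, which changes nothing when $A_1\subseteq S$. Let $W$ be the supremum of $|\Lambda(\hat u)-\Lambda(\tilde u)|$ over all rectangles. Rational or infinite endpoints suffice, so $W$ is measurable.

By multilinearity, the difference is a sum over nonempty $I\subseteq\{1,2,3,4\}$. The term indexed by $I$ has $\hat u_l-\tilde u_l$ in the slots $l\in I$ and $\tilde u_l$ elsewhere. For $l\notin I$,
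$$
\tilde u_l(A)=\int1_A(v)\,\bar\xi_l(\cdot,x)\,P(dx).
$$
By Jensen's inequality, the expected squared supremum of the term is therefore at most the integral, over independent $x_l\sim P_X$ for $l\notin I$, of
$$
E\sup_{(A_l)_{l\in I}}\Lambda\Big(\big((\hat u_l-\tilde u_l)(A_l)\big)_{l\in I},\ \big(\bar\xi_l(\cdot,x_l)\big)_{l\notin I}\Big)^2. \tag{A.1}
$$

**Step 3: Removal of the supremum.** Let $\upsilon_i$ be independent random signs. We use two standard inequalities.

- Symmetrization: $E\sup_\phi|\sum_i\{\phi(O_i)-E\phi\}|^2\le4E\sup_\phi|\sum_i\upsilon_i\phi(O_i)|^2$ (van der Vaart and Wellner, 1996, Lemma 2.3.1).
- Lévy's inequality: for fixed vectors $y_i$ and any seminorm, $E\max_m\|\sum_{i\le m}\upsilon_iy_i\|^2\le2E\|\sum_i\upsilon_iy_i\|^2$ (Ledoux and Talagrand, 1991, Proposition 2.3).

We iterate the second inequality over coordinates, in the manner of Wichura (1969). A rectangle is an intersection of $2q$ half-spaces, each drawn from a nested family. Given the data, order the observations along one family and absorb the supremum over the other families into the seminorm. Lévy's inequality removes that family at the cost of a factor $2$. Hence, for any seminorm,
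$$
E\sup_A\|(\hat u_l-\tilde u_l)(A)\|^2\le4^{q+1}E\Big\|\frac1n\sum_i\upsilon_i\xi_l(O_i)\Big\|^2. \tag{A.2}
$$
The spaces involved are finite-dimensional, since $\Lambda$ depends only on the masses of $nK^2$ cells.

Given the other blocks, the supremum of $|\Lambda|$ over the other rectangles is a seminorm in slot $l$. We can thus apply (A.2) to each $l\in I$ in turn. Products of signs from different blocks are orthonormal, so (A.1) is at most
$$
Cn^{-|I|}\,E\,\Lambda\Big(\big(\xi_l(O^{(l)})\big)_{l\in I},\ \big(\bar\xi_l(\cdot,x_l)\big)_{l\notin I}\Big)^2,
$$
where the $O^{(l)}$ are independent observations.

**Step 4: Second moment.** Condition on the covariates of the $O^{(l)}$, and split each score into its point mass and its bounded density. The weight of each point mass has a bounded second moment given $(Z,X)$, and $\pi\le B$. Lemma 1(i) and (iii) therefore bound the conditional second moment by $Cn^{|I|-1}K^2$. This moment is zero unless the modifier in slot 1 lies in $S$, whether or not $1\in I$. Integrating over the covariates gives $EW^2\le C\delta K^2/n$. ∎

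We also use an elementary inequality. Suppose $\Gamma$ has bounded first and second derivatives on a convex subset of a normed space. Integrating its derivative along two segments gives
$$
\|\Gamma(x')-\Gamma(x)-\Gamma(y')+\Gamma(y)\|\le C\|x'-x-y'+y\|+C\|y'-y\|\big(\|x-y\|+\|x'-y'\|\big). \tag{A.3}
$$

### A.2. Proof of Theorem 1

Lemma 2 with $S=\mathbb R^q$ gives
$$
\mathsf E:=\sup_{\mathcal L,s}\|\hat T(\mathcal L,s)-T(\mathcal L,s)\|=O_p(\sigma+b+a_\mu a_\pi). \tag{A.4}
$$
By (3.4), this is $O_p(\mathcal R_\infty)$. With probability tending to one, every eligible split is therefore admissible, and every candidate with $p_L\wedge p_R\ge\rho_+$ is eligible.

For an admissible split, $T$ is bounded, $p_L\wedge p_R\ge\rho_-$ and $J_0\ge\epsilon^2\rho_-^2$. By (3.1), $\Psi$ is uniformly Lipschitz on a ball of fixed radius around $T$. Hence $|\hat{\mathcal G}-\mathcal G|\le C\mathsf E$ for all admissible splits once $\mathsf E$ is small. The regret is at most twice this bound, which proves (i).

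For (ii), we have $C\mathsf E\le\lambda_n/2$ with probability tending to one. On this event, at an internal node of $\psi^*$,
$$
\hat{\mathcal G}(s^*)\ge\gamma_n-\lambda_n/2>\lambda_n,\qquad \hat{\mathcal G}(s^*)-\hat{\mathcal G}(s)\ge\gamma_n-\lambda_n>0
$$
for every other eligible $s$. At a leaf of depth less than $d_{\max}$, every eligible estimated gain is at most $\lambda_n/2$. Induction from the root gives $\hat\psi=\psi^*$. ∎

### A.3. Proof of Theorem 2

We use induction on the depth, working on events of probability tending to one. Take $n$ large enough that $\Delta_0\le1$.

Let $\mathcal L$ be a node of $\psi^*$ of depth $d$, and suppose the conclusions hold at its ancestors. Let $\hat{\mathcal L}$ be the corresponding estimated node, and let $\eta$ be the sum of the ancestors' cutpoint distances. Then $\eta=O_p(\Delta_{d-1})$, with $\eta=0$ at the root, and $P(V\in\hat{\mathcal L}\triangle\mathcal L)\le\eta$.

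**Step 1: Structure.** For every $s$,
$$
\|\hat T(\hat{\mathcal L},s)-T(\mathcal L,s)\|\le\zeta:=\mathsf E+C\eta,
$$
and $\zeta=o_p(1)$ by (A.4). As in Section A.2, every split that is eligible at $\hat{\mathcal L}$ is admissible at $\mathcal L$. Its estimated gain is within $C\zeta=o_p(\lambda_n)$ of its population gain at $\mathcal L$. The algorithm therefore stops if $\mathcal L$ is a leaf.

If $\mathcal L$ is internal, then $s^*=(j,c^*)$ is eligible and has estimated gain at least $\gamma-C\zeta>\lambda_n$. A split $\hat s$ is made. By Condition 4, $\hat\delta=\operatorname{dist}(\hat s,s^*)$ satisfies $\gamma\hat\delta^\kappa\le2C\zeta$. Thus $\hat\delta=o_p(1)$, and $\hat s=(j,\hat c)$ uses the correct variable.

**Step 2: Error inherited from the ancestors.** Let $\hat S$ be the slab between $c^*$ and $\hat c$ in coordinate $j$. It has probability $\hat\delta$. The set $\hat{\mathcal L}\triangle\mathcal L$ is contained in the union of the analogous slabs at the ancestors.

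For an ancestor that splits on another variable, Condition 5 bounds the probability of the intersection with $\hat S$. For an ancestor that splits on variable $j$, the population cutpoint is at distance at least $\rho_+$ from $c^*$, because one child of $\mathcal L$ lies between the two cutpoints. Its slab is disjoint from $\hat S$ once $\eta+\hat\delta<\rho_+$. Therefore
$$
P\{V\in(\hat{\mathcal L}\triangle\mathcal L)\cap\hat S\}\le B\eta\hat\delta.
$$
The vector $T$ is a continuous polynomial function of $(p_L,p_R,m_L,m_R,f_L,f_R)$ under the supremum norm, and each of these arguments is additive in the underlying set. Inequality (A.3) gives
$$
\|T(\hat{\mathcal L},\hat s)-T(\hat{\mathcal L},s^*)-T(\mathcal L,\hat s)+T(\mathcal L,s^*)\|\le C\eta\hat\delta. \tag{A.5}
$$

**Step 3: Local estimation error.** Let $\Omega(\delta)$ be the supremum of
$$
\|(\hat T-T)(\mathcal L',s)-(\hat T-T)(\mathcal L',s^*)\|
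$$
over all rectangles $\mathcal L'$ and all $s=(j,c)$ within distance $\delta$ of $s^*$.

Moving from $s^*$ to $s$ adds a rectangle to one child and removes it from the other. All such rectangles lie in one fixed slab of probability at most $2\delta$. Telescoping over the four slots and applying Lemma 2 gives
$$
\Omega(\delta)\le W_\delta+C\{b\delta+r(\delta)\},\qquad EW_\delta\le C\sigma\sqrt\delta. \tag{A.6}
$$

The map $\Psi$ has bounded first and second derivatives on a ball of fixed radius around $T(\mathcal L,s^*)$. For AUC this uses $\mathcal G(s^*)\ge\gamma$, which fixes the sign inside the absolute value. Apply (A.3) to $\Psi$ at the points
$$
x=\hat T(\hat{\mathcal L},s^*),\quad x'=\hat T(\hat{\mathcal L},\hat s),\quad y=T(\mathcal L,s^*),\quad y'=T(\mathcal L,\hat s).
$$
We have $\Psi(x')\ge\Psi(x)$ and $\|y'-y\|\le C\hat\delta$. Together with (A.5), this yields
$$
\gamma\hat\delta^\kappa\le\mathcal G(\mathcal L,s^*)-\mathcal G(\mathcal L,\hat s)\le C\{\Omega(\hat\delta)+\zeta\hat\delta\}. \tag{A.7}
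$$

**Step 4: The rate.** Put $\Delta=\Delta_d\ge\Delta_0$. The two terms of (3.3) give $\sigma\sqrt\Delta\le\Delta^\kappa$ and $r(\Delta)\le\Delta^\kappa$. Consequently
$$
\Xi=\Delta^{-\kappa}\sum_{i\ge0}2^{-3i/4}\{W_{2^i\Delta}+r(2^i\Delta)\}
$$
has expectation at most $C\sum_i2^{-i/4}$, so $\Xi=O_p(1)$.

Let $M=\max(1,\hat\delta/\Delta)$. Apply (A.6) at $2^i\Delta$, where $2^i$ is the smallest power of two that is at least $M$. Then (A.7) becomes
$$
\gamma\hat\delta^\kappa\le\mathcal G(\mathcal L,s^*)-\mathcal G(\mathcal L,\hat s)\le C\,\Xi\,M^{3/4}\Delta^\kappa+C(b+\zeta)M\Delta. \tag{A.8}
$$
We have $b+\zeta=O_p(\Delta^{\kappa-1})$, because
$$
\sigma\le\Delta^{\kappa-1/2},\qquad b\le16\Delta^{\kappa-1},\qquad a_\mu a_\pi\le\frac{r(\Delta)}{\sqrt\Delta}\le\Delta^{\kappa-1/2},\qquad \Delta_{d-1}\le\Delta^{\kappa-1}.
$$
Suppose $M>1$. If $\kappa>1$, then (A.8) gives $M^\kappa\le O_p(1)M$. If $\kappa=1$, it gives $\gamma M\le C\Xi M^{3/4}+o_p(1)M$, since $b+\zeta=o_p(1)$. In both cases $M=O_p(1)$.

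Thus $\hat\delta=O_p(\Delta_d)$, and (A.8) gives the regret bound. The tree has a bounded number of nodes, so the induction is complete. ∎

### A.4. Proof of Theorem 3

We compare two mixtures of distributions, following the general method of Birgé and Massart (1995) and Robins et al. (2009). Step 4 adapts the perturbations used by Balakrishnan et al. (2023) and Jin and Syrgkanis (2024).

**Step 1: Prescribing the gain.** Let $X=(V,U)$ be uniform on $[0,1]^2$, with $Z\in[-4,4]$ and $Y\in\{-1,1\}$. The law of $O$ is then determined by $\pi$ and $\mu$. Generating potential outcomes from $\mu$ with independent noise ensures consistency and unconfoundedness.

For $\delta\in(0,1/4]$, put
$$
\tau(v)=\max\{-\delta,\min(\delta,v-\tfrac12)\},\qquad h(v)=1-(|v-\tfrac12|-\delta)_+^\kappa,
$$
with $h=1$ if $\kappa=\infty$. Let $\iota(v)=1$ when $|v-\frac12|\le\delta$, and $\iota(v)=\sqrt\delta$ otherwise. Then $\int\iota^2\le3\delta$.

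On $[\rho_-,1-\rho_-]$, let $\omega(v)=\omega_0v(1-v)$ for AUC and $L^2$, and $\omega(v)=\omega_0\sqrt{v(1-v)}$ for FANOVA. Extend $\omega$ linearly so that it vanishes at $0$ and $1$. Define
$$
\mu_0=(\omega h)',\qquad \mu_1=(\omega\tau)'.
$$
Choose $\omega_0>0$, independently of $\delta$, so that $|\mu_0|\le1/4$, $|\omega'|\le1/4$ and $|\mu_1|\le\iota^2/4$. In all constructions, $\hat\mu=\mu_0$ and $\hat\pi=1/8$.

Each construction will have $f_A=p_A/8$, so both weights equal $1$. It will also satisfy $E[\mu(z,X)\mid V=v]=\partial_v\{\omega(v)H(v,z)\}$, where, for some $t\in(0,1]$,
$$
H=h\pm t\tau\qquad\text{or}\qquad H=h+\sqrt t\,\Phi(z)(1\pm\tau)\quad\text{with }\int\Phi=0,\ \int\Phi^2=1.
$$
The second form is not used for AUC.

At threshold $c$ we have $m_L=-m_R=\omega(c)H(c,\cdot)$. On $[\rho_-,1-\rho_-]$, the gain is therefore $\omega_0|\int H|$ for AUC and $\omega_0^2\int H^2$ for the other objectives. Up to these constants, it is one of
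$$
h\pm t\tau,\qquad (h\pm t\tau)^2,\qquad h^2+t(1\pm\tau)^2.
$$
Each is maximized at $c_\pm=\frac12\pm\delta$, with a maximum bounded away from zero. Since $h\ge1/2$ and $|\tau|\le1/4$, there is a constant $c_1>0$ such that
$$
\mathcal G(c_\pm)-\mathcal G(c)\ge c_1\big[1-h(c)+t\{\delta\mp\tau(c)\}\big]. \tag{A.9}
$$

We have $|c-c_\pm|=(|c-\frac12|-\delta)_++\{\delta\mp\tau(c)\}$ and $0\le\delta\mp\tau\le2\delta$. If $\kappa<\infty$ and $t$ is a fixed positive multiple of $\delta^{\kappa-1}$, then (A.9) implies Condition 4 with a constant $\gamma>0$.

A threshold on the wrong side of $1/2$ has regret at least $c_1t\delta$ and distance at least $\delta$ from $c_\pm$. Suppose the two laws of the sample, each averaged over a prior, are within total variation $1/2$. Then any rule chooses the wrong side with probability at least $1/4$ under some distribution in the support of one of the priors. We now build such pairs, using a small constant $c_2>0$.

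**Step 2: The sampling term when $N=n$, and for AUC.** Take $\pi=1/8$ and $\mu=\mu_0\pm t\mu_1$. For finite $\kappa$, set
$$
\delta=n^{-1/(2\kappa-1)},\qquad t=c_2\delta^{\kappa-1}.
$$
For $\kappa=\infty$, set $\delta=1/4$ and $t=c_2n^{-1/2}$.

The curves are constant in the dose, and $\|\mu-\hat\mu\|\le t\sqrt\delta\le n^{-1/2}\le a_\mu$. The squared Hellinger distance between the two sample laws is at most $Cnt^2\delta\le Cc_2^2$. For small $c_2$, their total variation distance is at most $1/2$. The resulting regret is of order $t\delta\asymp n^{-\kappa/(2\kappa-1)}$.

**Step 3: The sampling term when $\beta<\beta_\kappa$.** Choose $\delta$ and $t$ as in Step 2 with $N$ in place of $n$, and put $k=\lceil n^2/N\rceil\ge n$. By (3.2),
$$
t=c_2N^{-2\beta_\kappa}=c_2(n^2/N)^{-2\beta},\qquad t^2\delta N\le c_2^2.
$$
Fix a Lipschitz function $\phi$ on $\mathbb R$, supported on $[0,1]$, with $\int\phi=0$ and $\int\phi^2=1$. With independent random signs $\upsilon_i$, set
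$$
\Phi(z)=\sum_{i=1}^k\upsilon_i\phi(kz-i+1),\qquad \pi=\tfrac18,\qquad \mu=\mu_0+\sqrt t\,\Phi(z)(\omega'\pm\mu_1).
$$
Since $\|\Phi\|_{(\beta)}\le Ck^\beta$, Condition 3 holds for small $c_2$. Also $\|\mu-\hat\mu\|\le\sqrt t\le n^{-\beta}\le a_\mu$.

Condition on all doses and covariates, whose law is the same under every hypothesis. Outcomes in different dose cells are then independent under each mixture. Suppose cell $i$ contains $M$ observations. Relative to the model $\mu_0$, its mixture likelihood is
$$
\frac12\sum_{\upsilon=\pm1}\prod_{l=1}^M(1+\upsilon y_l^\pm)=\sum_{|I|\ \rm even}\ \prod_{l\in I}y_l^\pm,
\qquad
y_l^\pm=\frac{\sqrt t\,\phi(kZ_l-i+1)\,(\omega'\pm\mu_1)(V_l)\,Y_l}{1+Y_l\mu_0(V_l)}.
$$
Here $|y_l^\pm|\le C\sqrt t\le1/2$ and $|y_l^+-y_l^-|\le C\sqrt t\,|\mu_1(V_l)|$.

Both likelihoods are at least $2^{-M}$. They coincide if $M\le1$. Otherwise, telescoping each product shows that they differ by at most $C2^Mt\sum_l|\mu_1(V_l)|$. After averaging over the modifiers, the squared Hellinger distance for the cell is thus at most $C8^MM(M-1)t^2\delta$.

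Now $M\sim\mathrm{Bin}\{4n,1/(8k)\}$ and $k\ge n$, so $E[8^MM(M-1)]\le C(n/k)^2$. Squared Hellinger distance is subadditive over independent cells. The total is at most
$$
Cn^2t^2\delta/k\le CNt^2\delta\le Cc_2^2.
$$
For small $c_2$, this gives regret of order $t\delta\asymp N^{-\kappa/(2\kappa-1)}$.

**Step 4: The nuisance term.** We may assume that $a>0$. For finite $\kappa$, define $\delta$ by
$$
\delta^\kappa=\min\{a_\mu a_\pi,\ a^{2\kappa/(2\kappa-1)}\}.
$$
Then $r(\delta)=\delta^\kappa$, and $\delta\le1/4$ for large $n$. For $\kappa=\infty$, take $\delta=1/4$. Put
$$
h_\mu=1\wedge(a_\mu/\sqrt\delta),\qquad h_\pi=1\wedge(a_\pi/\sqrt\delta),\qquad t=h_\mu h_\pi/4,\qquad \alpha(v)=h_\pi\iota(v)/2.
$$
We have $t\delta=\min\{r(\delta),\delta\}/4$. For finite $\kappa$ this gives $t=\delta^{\kappa-1}/4$. For $\kappa=\infty$ we have $t\ge a_\mu a_\pi/4$.

Divide the range of $U$ into $k=16n^2$ equal cells, with independent signs $\upsilon_i$. For $|z|\le2$, let $\chi(z,u)$ equal $\upsilon_i$ on the first half of cell $i$ and $-\upsilon_i$ on the second half. Reverse these signs for $|z|>2$. Define
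$$
\pi=\frac{1+\alpha\chi}8,\qquad \mu=\mu_0\pm t\mu_1\Big(1-\frac\chi\alpha\Big).
$$
The function $\pi$ is a density in $z$ and is at least $1/16$. Averaging over $U$ gives $f_A=p_A/8$ and $H=h\pm t\tau$. Moreover,
$$
|\mu-\hat\mu|\le h_\mu\iota/4,\qquad |\pi-\hat\pi|\le h_\pi\iota/16.
$$
Since $\int\iota^2\le3\delta$, Conditions 1–3 hold.

Because $\chi^2=1$, we have $(1+\alpha\chi)(1-\chi/\alpha)=\chi(\alpha-1/\alpha)$. The density of one observation is therefore $(1+y\mu_0)/16$ plus a term linear in the sign of its cell. The two mixtures coincide on the event that all values of $U$ lie in distinct cells. The complement has probability at most $8n^2/k=1/2$. The resulting regret $c_1t\delta$ has the order of the nuisance term in (3.3).

**Step 5: Conclusion.** Use the construction for the larger of the two terms in (3.3). It gives regret at least $c_0\mathcal R_\kappa$ and distance at least $c_0\mathcal R_\kappa^{1/\kappa}$.

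For $\kappa=\infty$, the maximizers $c_\pm$ are the grid points $3/4$ and $1/4$. By (A.9), the gains at these two points differ by at least $c_1t/2\ge c_0\mathcal R_\infty$. Choosing the wrong side means selecting the wrong tree, which proves the statement on exact recovery. ∎

### A.5. Proof of Theorem 4

Here $C$ does not depend on $q$, $d_{\max}$ or $\rho$.

**Step 1: Normalization.** By the Chernoff bound, a node with $p_A<\rho/2$ has $\hat p_A\ge\rho$ with probability at most $e^{-n_{\min}/6}$. Since $D/n_{\min}\to0$, a union bound allows us to restrict attention to nodes with $p_A\ge\rho/2$.

Divide $\hat u_l(A)$, $\tilde u_l(A)$ and $u_l(A)$ by $p_A$, keeping the same notation. The expressions in (3.1) do not change. All population factors are now bounded by $C$, and the population denominators are at least $\epsilon^2$.

**Step 2: Concentration.** We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $E|G|^m\le m!\,\nu c^{m-2}/2$ for all $m\ge2$, then an average of $n$ independent copies of $G$ is within $\sqrt{2\nu x/n}+cx/n$ of $EG$ with probability at least $1-2e^{-x}$.

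For a fixed bounded $\phi$, the variable $G=p_A^{-1}1_A(V)\int\phi\,d\xi_l$ satisfies
$$
E|G|^m\le m!\,C^mp_A^{1-m}\|\phi\|_2^2\|\phi\|_\infty^{m-2}.
$$
With probability at least $1-2e^{-3D}$, it follows that
$$
\Big|\int\phi\,d(\hat u_l-\tilde u_l)(A)\Big|\le C\Big\{\|\phi\|_2\sqrt{\frac D{n_{\min}}}+\|\phi\|_\infty\frac D{n_{\min}}\Big\}. \tag{A.10}
$$
First take $\phi$ to be $k$ times the indicator of a cell. There are at most $e^{2D}$ pairs consisting of a node and a cell. With probability at least $1-Ce^{-D}$, all the functions $\Pi_k\hat u_l(A)$ are therefore bounded by $C$.

Next, write
$$
\int\prod_l\Pi_k\hat u_l-\int\prod_l\Pi_k\tilde u_l=\sum_l\int\phi_l\,d(\hat u_l-\tilde u_l),
\qquad \phi_l=\prod_{l'<l}\Pi_k\hat u_{l'}\prod_{l'>l}\Pi_k\tilde u_{l'}.
$$
Each $\phi_l$ is independent of block $l$, so (A.10) applies conditionally on the other blocks. There are at most $e^{2D}$ pairs of children. With probability at least $1-Ce^{-D}$, every such difference is at most $C\sqrt{D/n_{\min}}$ in absolute value.

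**Step 3: Bias and conclusion.** The expression for $\bar\xi_l$ in Lemma 2 gives $\|\tilde u_l-u_l\|_1\le r_n/\epsilon$. Apply Lemma 1(i) and (ii) with $k$ in place of $n$ and $K=1$. The total bias is at most $C(r_n+k^{-2\beta})$.

All normalized coordinates of $T$ are thus estimated within $C\bar{\mathcal R}$, and so are the AUC and $L^2$ gains. In addition, $|\hat p_A/p_A-1|\le C\sqrt{D/n_{\min}}$. This controls the FANOVA factor. It also shows that eligible splits are admissible and that the splits of $\psi^*$ are eligible. The regret bound and exact recovery now follow as in Section A.2. ∎
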